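# Kernel density martingale posteriors and squared Matérn processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive resampling from a Gaussian kernel density estimate with bandwidths $cn^{-a}$, $0<a<1$, produces a random density $f$. Its law is used as a posterior, although no prior has been specified. We ask whether this law has the null sets of a familiar prior. For $a<1/2$ it does. On an interval where $f$ is positive, and subject only to the mass constraint, the law of $\sqrt f$ is equivalent to that of a Matérn Gaussian process with smoothness $(1-a)/(2a)$ and an explicit scale, whatever the data. The threshold is sharp: for $1/2\le a<1$ the law of $f$ is singular with respect to that of every squared Matérn process. For $a<1/2$ we also obtain a Bernstein–von Mises theorem in total variation for the entire function on an interval.

## 1 Introduction

Predictive resampling turns a forecasting rule into a distribution over parameters. The rule is run forward from the data indefinitely, and the parameter is read off from the completed sequence. The resulting law is the martingale posterior of Fong et al. (2023). We consider the rule given by the Gaussian kernel density estimate. Given observations $y_1,\dots,y_{n_0}$, put $Y_i=y_i$ for $i\le n_0$, and for $n\ge n_0$ draw

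$$Y_{n+1}\mid Y_1,\dots,Y_n\sim f_n(y)=\frac1{nh_n}\sum_{i=1}^n\phi\Big(\frac{y-Y_i}{h_n}\Big),\qquad h_n=cn^{-a},$$

where $\phi$ is the standard normal density, $c>0$ and $0<a<1$. The predictive distributions converge weakly, almost surely (a.s.), to a distribution with a random density $f$.

A posterior given by Bayes' formula with a positive likelihood has the same null sets as its prior. These sets record the assumptions that no data can overturn. The aim of this paper is to find the null sets of the law of $f$, and so to identify the prior assumptions hidden in the choice of $a$ and $c$.

Hilbert (2026) and Christensen et al. (2026) established the weak convergence. The former also proved that the limit has compact support, and the latter studied its absolute continuity and computed credible bands. Their joint revision, Hilbert et al. (2026), proves that $f$ exists for $a<1$, shows that $f_n\to f$ uniformly for $a<1/2$, and computes the posterior mean. Absolute continuity there concerns a single draw, relative to Lebesgue measure. Here it concerns the law of the draw on a function space.

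Gaussian approximations to predictive posteriors (Fortini and Petrone, 2020) and to nonparametric Bayesian posteriors (Castillo and Nickl, 2014) are usually weak limit theorems, and so do not determine null sets. The square root and the critical smoothness $1/2$ below have counterparts in Nussbaum's (1996) asymptotic equivalence of density estimation and white noise, and in the counterexample of Brown and Zhang (1998). Those results compare sequences of experiments, while our equivalence is exact for each fixed dataset. In that respect it is closer to results on Gaussian structure in stochastic PDEs, such as Mattingly et al. (2022).

Section 2 states the results, and Section 3 draws some consequences for inference. The longer proofs are in the appendix.

## 2 The law of the limiting density

Let $\mathcal G_n=\sigma(Y_1,\dots,Y_n)$, let $\mathbb P_n$ be the empirical measure of $Y_{1:n}$, and let $K_n$ be the $\mathrm N(0,h_n^2)$ density, so that $f_n=K_n*\mathbb P_n$. We write $\hat g(t)=\int e^{-itx}g(x)\,dx$ and $\langle t\rangle=(1+t^2)^{1/2}$. A spectral density is the Fourier transform of a covariance function. Throughout, $I$ is a compact interval of positive length, $I_\eta=I+[-\eta,\eta]$, and $C$ denotes varying constants.

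With $\operatorname{Ein}(u)=\int_0^u(1-e^{-v})v^{-1}dv$, put

$$s=\frac1{2a},\qquad \nu=s-\frac12,\qquad \sigma^2=\frac s4\Big(\frac2{c^2}\Big)^{s}\int_0^\infty u^{s-1}e^{-2s\operatorname{Ein}(u)}\,du .$$

Thus $nh_n^{2s}$ is constant and $1/(nh_n)\asymp h_n^{2\nu}$. The *Matérn process* with parameters $(\nu,\sigma^2)$ is the continuous centred stationary Gaussian process with spectral density $\sigma^2\langle t\rangle^{-2\nu-1}$. Let $\Gamma$ be its law on $C(I)$.

We use the following criterion (Stein, 2004, Theorem A.1). Suppose that $S(t)\asymp|t|^{-2s}$ at infinity and $\int_{|t|>t_0}(\tilde S/S-1)^2dt<\infty$ for some $t_0$. Then the centred stationary Gaussian laws on $C(I)$ with spectral densities $S$ and $\tilde S$ are equivalent. In particular, the usual Matérn range parameter does not affect null sets.

### 2.1 The posterior mean and an associated Gaussian process

Define a probability distribution $L_n$ by

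$$\hat L_n(t)=\prod_{k\ge n}\frac{k+\hat K_k(t)}{k+1},$$

and for $j\le n$ let $L_{j,n}$ be the distribution with transform $\hat L_j/\hat L_n$. For bounded $g$ and $g_j=g*L_{j,n}$, telescoping gives

$$g*\mathbb P_n=g_N*\mathbb P_N+\sum_{j=N+1}^n\frac1j\{g_j(\cdot-Y_j)-g_j*f_{j-1}\}.\tag{2.1}$$

The summands are martingale differences. In particular, $m_n=L_n*\mathbb P_n$ is a martingale. It is the conditional posterior mean studied by Hilbert et al. (2026).

For $n\ge0$, let $X_n$ be the centred stationary Gaussian process with spectral density

$$S_n(t)=\frac14\sum_{j>n}j^{-2}\hat L_j(t)^2 .$$

Denote its covariance by $\Sigma_n$ and its law on $C(I)$ by $\gamma_n$.

**Lemma 2.1.** *Uniformly in $n\ge1$ and $t$,*

1. $\hat L_n(t)=\exp\{-s\operatorname{Ein}(h_n^2t^2/2)+O(1/n)\}\asymp\langle h_nt\rangle^{-2s}\asymp n/(n+|t|^{2s})$;
2. $|\hat L_n^{(q)}(t)|\le C_q\min(h_n,1/|t|)^q\hat L_n(t)$ *for every $q\ge1$*;
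3. $S_n(t)\asymp1/(n+|t|^{2s})$.

*Moreover, $\gamma_n$ is equivalent to $\Gamma$ for every $n\ge0$.*

*Proof.* The logarithm of the $k$th factor is $-\{1-\hat K_k(t)\}/k+O(k^{-2})$. The main term is monotone in $k$, so its sum is within $O(1/n)$ of the corresponding integral. This gives (1), since $\operatorname{Ein}(u)=\log(1+u)+O(1)$, and (3) follows.

The $q$th derivative of the same logarithm is $O(k^{-1}h_k^qe^{-h_k^2t^2/4})$. These bounds sum over $k\ge n$ to $O(\min(h_n,1/|t|)^q)$, which gives (2).

Finally, let $F(x)=x^{-2}\exp\{-2s\operatorname{Ein}(c^2x^{-2a}t^2/2)\}$. Then $F(x)\asymp(x+|t|^{2s})^{-2}$, $|F'(x)|\le CF(x)/x$ and $\int_0^\infty F=4\sigma^2|t|^{-2s}$. For fixed $n$ it follows that $S_n(t)=\sigma^2|t|^{-2s}+O(|t|^{-4s}\log|t|)$ at infinity, and the criterion applies. ∎

### 2.2 Gaussian approximation in total variation

In this subsection $a<1/2$, so that $s>1$. Fix a non-integer $r\in(s,2s-1)$ and a number $\theta\in(\frac12,\min(\nu,1))$. Let $D_n$ be the Fourier multiplier with symbol $ih_nt\langle h_nt\rangle^{r-1}$. We call $Y_{1:n}$ *$\lambda$-regular* if

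$$\|m_n\|_\infty\le\lambda\quad\text{and}\quad\|D_nm_n\|_\infty\le\lambda h_n^\theta .$$

**Lemma 2.2.**

1. *If $Y_{1:n}$ is $\lambda$-regular, then $\|f_n-m_n\|_\infty+\|\{m_n(h_n\cdot)\}'\|_{C^{r-1}}\le C\lambda h_n^\theta$.*
2. *For each $\lambda_0$ there is a $C$ with the following property. Let $Y_{1:N}$ be $\lambda_0$-regular with $N^{-1}\sum_{i\le N}|Y_i|\le\lambda_0$, and let $\lambda\ge C$. With conditional probability at least $1-C/(\lambda N)$, for all $n\ge j\ge N$ the sample $Y_{1:n}$ is $\lambda$-regular and $\|m_n-m_j\|_\infty\le\lambda h_j^\theta$.*
3. *Suppose instead that a bounded number of $Y_1,\dots,Y_N$ are fixed, and that the others are independent with average density $p$. If $\|p\|_\infty+\int|y|p(y)dy$ stays bounded as $N\to\infty$, then*
$$\|m_N-L_N*p\|_\infty+\|D_N(m_N-L_N*p)\|_\infty=o_P(h_N^\theta).$$

The proof is in Appendix A.1. Every dataset is $\lambda_0$-regular for some $\lambda_0$. Letting $\lambda\to\infty$ in (2), we see that a.s. some $\lambda$ works for all $n$, and that $m_n$ and $f_n$ converge uniformly to $f$.

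**Theorem 2.3.** *Let $a<1/2$ and $\lambda_0,\eta>0$. There are $C$ and $N_0$ such that the following holds for $N\ge N_0$. Suppose that $Y_{1:N}$ is $\lambda_0$-regular, $N^{-1}\sum_{i\le N}|Y_i|\le\lambda_0$, and $m_N\ge2\eta$ on $I_{2\eta}$. Let $Q_N$ be the Gaussian law on $C(I)$ with mean $\sqrt{m_N}$ and covariance*

$$\Sigma_N(x-x')-\frac{\sqrt{m_N(x)m_N(x')}}{4N}.$$

*Then $Q_N$ is well defined and equivalent to $\Gamma$, and*

$$\big\|\Pr(\sqrt f|_I\in\cdot\mid\mathcal G_N)-Q_N\big\|_{\rm TV}\le CN^{-a(\theta-1/2)}.$$

The proof, in Appendix A.2, is a Lindeberg replacement in which the Gaussian remainder smooths each step. Zhai (2018) uses a related scheme for independent sums in Wasserstein distance.

### 2.3 Equivalence and singularity

If $f$ is continuous and positive on $I$, then $\sqrt f|_I$ belongs to

$$\mathcal D_I=\Big\{x\in C(I):\min_Ix>0,\ \int_Ix^2<1\Big\}.$$

**Theorem 2.4.** *Let $a<1/2$. For every dataset and every Borel set $A\subset\mathcal D_I$,*

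$$\Pr(\sqrt f|_I\in A)=0\iff\Gamma(A)=0 .$$

*Proof.* Let $\Gamma(A)=0$. The means $\mathrm E\,n^{-1}\sum_{i\le n}|Y_i|$ increase by at most $h_n/(n+1)$ per step, so they are bounded. By Fatou's lemma and Lemma 2.2, a.s. on $\{\min_If>0\}$ there are $\lambda_0,\eta$ for which the hypotheses of Theorem 2.3 hold for infinitely many $N$. Along these $N$ we have $Q_N(A)=0$, so $\Pr(\sqrt f|_I\in A\mid\mathcal G_N)\to0$. By Lévy's upward theorem this limit is a.s. the indicator of $\{\sqrt f|_I\in A\}$. The converse is proved in Appendix A.3. ∎

**Theorem 2.5.** *Let $1/2\le a<1$. For every dataset, $f$ has a continuous version. The law of $f|_I$ is singular with respect to that of $X^2|_I$ for every Matérn process $X$, whatever its parameters.*

The proof, in Appendix A.4, compares third moments at high frequencies. At $a=1/2$ the comparison reduces to an inequality between Rényi's parking constant and Euler's constant.

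## 3 Consequences for inference

Theorem 2.3 gives a Bernstein–von Mises theorem that covers all measurable functionals of $f|_I$ at once.

**Corollary 3.1.** *Let $a<1/2$ and $\frac12<\theta<\min(\nu,1)$. Let the data be i.i.d. from a density $f_{\rm true}$ that has a finite mean, is Hölder of order $\theta$ on $\mathbb R$, and is positive on $I$. With probability tending to one, the martingale posterior of $\sqrt f|_I$ is within $Cn_0^{-a(\theta-1/2)}$ of $Q_{n_0}$ in total variation.*

*Proof.* Take $N=n_0$. The kernel $D_NL_N$ has integral zero and satisfies (A.1) below, so $\|D_NL_N*f_{\rm true}\|_\infty\le Ch_N^\theta$. Also $L_N*f_{\rm true}\to f_{\rm true}$ uniformly. Lemma 2.2(3) and the law of large numbers now give the hypotheses of Theorem 2.3. ∎

By Theorem 2.4 and a countable union over rational intervals, every almost sure local property of Matérn paths holds for $\sqrt f$ on $\{f>0\}$. For example, $f$ is locally $C^\beta$ there for all $\beta<\nu$, and is $C^\beta$ on no subinterval when $\beta>\nu$. The exponent $a=1/5$ used by Christensen et al. (2026) corresponds to $\nu=2$. Its posterior draws are continuously differentiable on $\{f>0\}$, but are not $C^2$ on any subinterval.

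**Corollary 3.2.** *Consider two martingale posteriors, based on arbitrary datasets and on bandwidth parameters $(a,c)$ and $(a',c')$ with $a,a'<1/2$. If the parameters agree, the laws of $f|_I$ restricted to $\{\min_If>0\}$ are equivalent. Otherwise the laws of $f$ are mutually singular.*

*Proof.* The first claim is immediate from Theorem 2.4. The map $(a,c)\mapsto(\nu,\sigma^2)$ is injective, and Matérn laws on $C(I)$ with different $(\nu,\sigma^2)$ are singular (Stein, 1999, Section 4.2). For each rational $I$, choose a set $A_I$ of full measure for the first Matérn law and of measure zero for the second. The event that $\sqrt f|_I\in A_I\cap\mathcal D_I$ for some rational $I$ then has posterior probabilities one and zero. ∎

So if $c$ is proportional to the sample standard deviation, as in common bandwidth rules, uncountably many datasets give mutually singular posteriors. No single prior can dominate them all.

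## A Deferred proofs

Standard facts on Gaussian measures can be found in Bogachev (1998).

### A.1 Proof of Lemma 2.2

Since $r<2s-1$, Lemma 2.1 and Fourier inversion give, for every $q$,

$$\|\langle\cdot\rangle^qh_nL_n(h_n\cdot)\|_{C^r}\le C_q,\qquad|D_nL_n(x)|\le C_qh_n^{-1}\langle x/h_n\rangle^{-q}.\tag{A.1}$$

They also show that $D_nL_n$ is Hölder of some fixed positive order, with a constant polynomial in $n$.

(1) The Bessel potential of order $r-1$ maps $L^\infty$ into $C^{r-1}$, which bounds the second term. The function $f_n-m_n$ is obtained from $D_nm_n$ by the multiplier $(\hat K_n/\hat L_n-1)/(ih_nt\langle h_nt\rangle^{r-1})$. As a function of $h_nt$, this is bounded in $H^1(\mathbb R)$ uniformly in $n$. It is therefore the transform of a kernel with bounded $L^1$ norm.

(2) Fix $\theta'\in(\theta,\min(\nu,1))$. Let $\tau$ be the first $n\ge N$ at which either $\|D_nm_n\|_\infty>\lambda h_n^\theta$, or $\|m_n-m_j\|_\infty>c_0\lambda h_j^\theta$ for some $j\in[\max(N,n/2),n]$. For $c_0$ small, summing over dyadic blocks gives $\|m_n-m_j\|_\infty\le\lambda\min(h_j^\theta,\frac12)$ whenever $N\le j\le n<\tau$. So before $\tau$ the sample is $\lambda$-regular and $\|f_n\|_\infty\le C\lambda$. It remains to bound $\Pr(\tau<\infty\mid\mathcal G_N)$.

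Fix $n$ and $x$, and consider the martingale $D_nm_j(x)$, $N\le j\le n$, stopped at $\tau$. The function $(\langle h_nt\rangle/\langle h_Nt\rangle)^{r-1}$ is a characteristic function, with Lévy density $\frac{r-1}{2|y|}(e^{-|y|/h_N}-e^{-|y|/h_n})$. Hence the initial value satisfies

$$\|D_nm_N\|_\infty\le(h_n/h_N)\|D_Nm_N\|_\infty\le\lambda_0h_n^\theta .$$

The symbol of $D_n$ is bounded by $(h_n/h_j)^{\theta'}\langle h_jt\rangle^r$, so

$$\|D_nL_j\|_\infty\le C(h_n/h_j)^{\theta'}/h_j,\qquad\|D_nL_j\|_2^2\le C(h_n/h_j)^{2\theta'}/h_j .$$

The increments are thus at most $Ch_n^{\theta'}$. The predictable variation is at most $C\lambda h_n^{2\theta'}\sum_jj^{-1}h_j^{2\nu-2\theta'}\le C\lambda h_n^{2\theta'}$. The martingale leading from $m_j(x)$ to $m_n(x)$, for $j\ge n/2$, obeys the same two bounds. By Freedman's (1975) inequality, a deviation of a fixed multiple of $\lambda h_n^\theta$ in any one of these martingales has probability at most $2\exp(-\lambda n^{a(\theta'-\theta)}/C)$.

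By Markov's inequality, outside an event of probability $C/(\lambda N)$ we have $\max_{i\le n}|Y_i|\le\lambda n^3$ for all $n\ge N$. Then (A.1) and the Hölder bound reduce each supremum at time $n$, up to an error $Ch_n^\theta$, to a maximum over a deterministic grid of $C\lambda n^C$ points. A union bound over the grid, $j$ and $n$ finishes the proof.

(3) The fixed points contribute $O(1/(Nh_N))=O(h_N^{2\nu})$. The remaining summands are $O(h_N^{2\nu})$, and so is their total variance. Apply Bernstein's inequality and the same grid argument. ∎

### A.2 Proof of Theorem 2.3

Norms of tensors are Hilbert–Schmidt norms.

**Lemma A.1.** *Let $\gamma,\gamma'$ be centred Gaussian laws on $C(I)$, and let $H$ be the Cameron–Martin space of $\gamma$. Suppose that $\operatorname{Cov}\gamma'-\operatorname{Cov}\gamma=A\in H\otimes H$ with $\|A\|\le\frac12$. Let $\Delta$ be a random element of $H$ with $\|\Delta\|\le b\le1$. Then*

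$$\|\gamma*\operatorname{Law}(\Delta)-\gamma'\|_{\rm TV}\le C\big(\|\mathrm E\Delta\|+\|\mathrm E\Delta^{\otimes2}-A\|+b\|\mathrm E\Delta^{\otimes2}\|+\|A\|^2\big).$$

*Proof.* We compare the two densities in $L^2(\gamma)$. The first has Wiener chaos expansion $\sum_qI_q(\mathrm E\Delta^{\otimes q})/q!$, whose $q$th term has squared norm $\|\mathrm E\Delta^{\otimes q}\|^2/q!$. For $q\ge3$ and an independent copy $\Delta'$,

$$\|\mathrm E\Delta^{\otimes q}\|^2=\mathrm E(\Delta,\Delta')_H^q\le b^{2q-4}\|\mathrm E\Delta^{\otimes2}\|^2 .$$

The second density has squared norm $\det(1-A^2)^{-1/2}=1+\frac12\|A\|^2+O(\|A\|^4)$. Its terms of order $0,1,2$ are $1,0,I_2(A)/2$, so the remaining terms have total norm $O(\|A\|^2)$. ∎

**Norms.** Write $h=h_n$, and define

$$|w|_n^2=\frac1{2\pi}\int\frac{|\hat w|^2}{S_n}\asymp nh\|w(h\cdot)\|_{H^s}^2,\qquad[g]_n=\|g(h\cdot)\|_{C^r}.$$

The Cameron–Martin norm of $w|_I$ for $\gamma_n$ is at most $|w|_n$. Both $|\cdot|_n$ and $[\cdot]_n$ change by bounded factors when $n$ is at most doubled. Fix a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $I$ and to $0$ off $I_\eta$. Then

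$$|gw|_n\le C[g]_n|w|_n,\qquad|\chi|_n^2\le Cn,\qquad\int|\chi\,w(\cdot-y)|_n^2dy\le C|w|_n^2.\tag{A.2}$$

The first bound holds because $C^r$ functions are multipliers of $H^s$ when $r>s>0$ (Triebel, 1983, Section 2.8.2). The last follows from Plancherel's identity in $y$ and $n+|t|^{2s}\le C(n+|t'|^{2s})\langle t-t'\rangle^{2s}$.

Put $L=L_{n+1}$ and $\tilde L=\langle\cdot/h\rangle^2L$. Lemma 2.1 and (A.1) give

$$[L]_n\le C/h,\quad|L|_n^2+|\tilde L|_n^2\le Cn/h,\quad[L*g]_n+h[L^2*g]_n\le C\|g\|_\infty,\quad|L*g|_n^2\le Cn\|g\|_2^2.\tag{A.3}$$

Products and smooth functions of functions bounded in $[\cdot]_n$ are again bounded. This covers the roots and quotients below, which are needed only on $I_\eta$, where the denominators are bounded away from zero.

**The Gaussian laws.** Fix a large $\lambda$, and let $\tau$ now be the first $n$ at which the conclusion of Lemma 2.2(2) fails. Then $\Pr(\tau<\infty\mid\mathcal G_N)\le C/N$. For $N$ large, $m_n\ge\eta$ on $I_{2\eta}$ whenever $N\le n<\tau$.

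Let $N\le k<\tau$ and $k\le n\le2k$, and put $v_k=\chi\sqrt{m_k}/2$. Since $m_k$ is a probability density, $4\|v_k\|_2^2\le1-2\eta^2$. For $j>n$ we have $\hat L_j(t)\ge1-Ch|t|$. Together with Lemma 2.1(3), this gives for large $n$

$$1/S_n(t)\le4n(1+\eta^2/2)+Cn\,h^2t^2\langle ht\rangle^{2s-2}.$$

By Lemma 2.2(1), the last term contributes at most $Cnh\|hv_k'(h\cdot)\|_{H^{s-1}}^2\le Cnh^{2\theta}$ to $|v_k|_n^2$. Hence

$$|v_k|_n^2\le(1-\eta^2)n.\tag{A.4}$$

On $I$, therefore, $\Sigma_n-v_k^{\otimes2}/n$ is a covariance lying between $\eta^2\Sigma_n$ and $\Sigma_n$. Let $Q_{n,k}$ be the Gaussian law with this covariance and mean $\sqrt{m_n}$. Its Cameron–Martin norm is at most $|\cdot|_n/\eta$. The law $Q_N=Q_{N,N}$ differs from $\gamma_N$ by a Cameron–Martin shift and a nondegenerate change of variance in one direction, so it is equivalent to $\Gamma$.

If also $n<\tau$, then Lemma 2.2 gives $[m_n-m_k]_n\le Ch^\theta$, and so

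$$|v_n-v_k|_n\le C\sqrt n\,h^\theta.\tag{A.5}$$

By Lemma A.1 with $\Delta=0$, for $2k<\tau$,

$$\|Q_{2k,k}-Q_{2k,2k}\|_{\rm TV}\le Ch_k^\theta.\tag{A.6}$$

**One resampling step.** Let $k\le n<\min(2k,\tau)$. We show that

$$\|\mathrm E(Q_{n+1,k}\mid\mathcal G_n)-Q_{n,k}\|_{\rm TV}\le Ce_n,\qquad e_n=n^{-1}h^{\theta-1/2}.\tag{A.7}$$

Expectations in this step are conditional on $\mathcal G_n$. We use repeatedly that $nh\ge c\sqrt n$ and $n^{-5/4}+n^{-3/2}h^{-1}\le Ce_n$. Put

$$d=m_{n+1}-m_n=\frac{L(\cdot-Y_{n+1})-L*f_n}{n+1},\qquad\Delta=\chi(\sqrt{m_{n+1}}-\sqrt{m_n}),\qquad\Delta_0=\frac{\chi d}{2\sqrt{m_n}}.$$

By (A.2) and (A.3), $[d]_n\le C/(nh)$, $|\chi d|_n\le C(nh)^{-1/2}$ and $[\mathrm Ed^2]_n\le C/(n^2h)$. Taylor's formula gives

$$\Delta=\Delta_0-\frac{\chi d^2}{8m_n^{3/2}}+\rho,\qquad|\rho|_n\le C(nh)^{-5/2}.$$

Since $\mathrm E\Delta_0=0$, it follows that

$$|\Delta|_n\le C(nh)^{-1/2},\qquad|\Delta-\Delta_0|_n\le C(nh)^{-3/2},\qquad|\mathrm E\Delta|_n\le Ce_n.\tag{A.8}$$

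For the second moment, set

$$U_y=\frac{\chi L(\cdot-y)}{2(n+1)},\qquad W_y=U_y\sqrt{\frac{f_n(y)}{m_n}},\qquad w=\frac{\chi\,L*f_n}{2(n+1)\sqrt{m_n}}.$$

Let $Ug=\int U_yg(y)dy$, an operator from $L^2(\mathbb R)$ to the space with norm $|\cdot|_n$, and define $W$ in the same way. Then $\mathrm E\Delta_0^{\otimes2}=WW^*-w^{\otimes2}$. On $I$, the covariance of $Q_{n,k}$ minus that of $Q_{n+1,k}$ is

$$A=UU^*-\frac{v_k^{\otimes2}}{n(n+1)}.$$

From (A.2) and (A.3), $\|U\|_{\rm op}^2\le C/n$ and $\|U\|_{\rm HS}^2\le C/(nh)$. Thus $\|A\|\le Cn^{-1}h^{-1/2}$.

Lemma 2.2(1) gives $[\langle(\cdot-y)/h\rangle^{-2}(m_n-f_n(y))]_n\le Ch^\theta$ for every $y$. Hence $|W_y-U_y|_n\le Ch^\theta n^{-1}|\chi\tilde L(\cdot-y)|_n$, and integrating the square in $y$ yields

$$\|W-U\|_{\rm HS}\le Cn^{-1/2}h^{\theta-1/2}.$$

It follows that $\|WW^*-UU^*\|\le Ce_n$ and $\|W\|_{\rm op}^2\le C/n$.

Writing $L*f_n-m_n=L*(f_n-m_n)+(L*m_n-m_n)$ shows that $[L*f_n-m_n]_n\le Ch^\theta$. With (A.5), this gives $|(n+1)w-v_k|_n\le C\sqrt nh^\theta$. The two rank-one terms therefore differ by at most $Ch^\theta/n$. Finally, the Cauchy–Schwarz inequality and (A.8) give

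$$\|\mathrm E\Delta^{\otimes2}-\mathrm E\Delta_0^{\otimes2}\|\le C\|W\|_{\rm op}(nh)^{-3/2}+C(nh)^{-3}\le Ce_n .$$

So $\|\mathrm E\Delta^{\otimes2}-A\|\le Ce_n$. The last two terms in Lemma A.1 are $O(n^{-3/2}h^{-1})$, and (A.7) follows.

**Summation.** Let $F:C(I)\to[0,1]$ be continuous. Telescope its expected integrals along

$$Q_{N,N},\ Q_{N+1,N},\ \dots,\ Q_{2N,N},\ Q_{2N,2N},\ Q_{2N+1,2N},\ \dots,$$

stopping when the first index reaches $\tau$. By (A.6) and (A.7), the total error is at most $CN^{-a(\theta-1/2)}$.

On $\{\tau=\infty\}$ these laws converge weakly to the point mass at $\sqrt f|_I$. Indeed, their means converge uniformly, their covariances are dominated by $\Sigma_n$, and Sobolev's inequality gives $\mathrm E\|\chi X_n\|_\infty^2\le C\int\langle t\rangle^{2\theta}S_n\to0$. Therefore

$$\Big|\mathrm E\{F(\sqrt f|_I)\mid\mathcal G_N\}-\int F\,dQ_N\Big|\le CN^{-a(\theta-1/2)}+C/N .$$

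The supremum over such $F$ is the total variation distance. ∎

### A.3 The converse in Theorem 2.4

Let $A\subset\mathcal D_I$ with $\Gamma(A)>0$. We construct continuations $Y_{1:N}$ of the data for which $Q_N(A)$ is close to one. We keep the notation of Appendix A.2, with $h=h_N$.

Realise $X_0$ as a sum of independent Gaussian processes with spectral densities $\hat L_j^2/(4j^2)$, and let $x_N$ be the sum of the first $N$. Since $\gamma_0(A)>0$, for some $\eta>0$ the event

$$E=\Big\{X_0|_I\in A,\quad X_0>2\sqrt\eta\text{ on }I_{4\eta},\quad\int_{I_{4\eta}}X_0^2<1-\eta\Big\}$$

has positive probability. By Lévy's theorem, $\gamma_N(A-x_N)\to1$ a.s. on $E$.

**Deconvolution.** The spectral density of $x_N$ is at most $CR(t)$, where

$$R(t)=\frac N{(1+|t|^{2s})(N+|t|^{2s})}.$$

Choose $b\in(1/(2s-1),1)$, and let $\tilde x_N$ be the part of $x_N$ with frequencies $|t|\le N^b$. Then

$$\mathrm E|\chi(x_N-\tilde x_N)|_N^2\le CN^{1-b(2s-1)}\to0.\tag{A.9}$$

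The same holds for any smooth cutoff, and $\|\cdot\|_\infty\le C|\cdot|_N$. So $\tilde x_N\to X_0$ locally uniformly in probability.

Put $u=\tilde x_N^2$. This process is stationary and band-limited to $|t|\le2N^b$, and its centred part has spectral density at most $C(R*R)\le CR$. Define $p$ by applying the multiplier $1/\hat L_N$ to $u$, so that $L_N*p=u$. The processes $p-u$ and $D_Nu$ are centred. Use $|1/\hat L_N-1|\le C(h|t|+|ht|^{2s})$ and split the variance integrals at $|t|=1/h$. With $\theta'$ as in Appendix A.1, this gives

$$\operatorname{Var}(p-u)\le C(h^{2\theta'}+N^{b-1}),\qquad\operatorname{Var}(D_Nu)\le Ch^{2\theta'}.$$

Let $\zeta$ be either $p-u$ or $h^{-\theta}D_Nu$. Its standard deviation is $O(N^{-\delta})$ for some $\delta>0$, and that of $\zeta'$ is at most $2N$ times larger. Both processes lie in the second Wiener chaos, where all moments are comparable. From

$$\sup_{[0,1]}|\zeta|^q\le\int_0^1\big(|\zeta|^q+q|\zeta|^{q-1}|\zeta'|\big)$$

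we get $\mathrm E\sup_{[0,1]}|\zeta|^q\le C_qN^{1-q\delta}$. Taking $q$ large and summing over unit intervals shows that $\sup_x|\zeta(x)|/\langle x\rangle\to0$ in probability. Likewise $\sup_xu(x)/\langle x\rangle^2=O_P(1)$, because $\mathrm E\sup_{[0,1]}u\le\mathrm E\sup_{[0,1]}X_0^2$ by Jensen's inequality.

For each large $N$ we can therefore fix a realisation, in such a way that:

- $\gamma_N(A-x_N)\to1$ and $|\chi(x_N-\tilde x_N)|_N\to0$;
- $\tilde x_N>0$ and $\min(p,u)\ge3\eta$ on $I_{4\eta}$, and $\int_{I_{4\eta}}p<1$;
- $|p(x)|\le C\langle x\rangle^2$ and $|D_Nu(x)|\le h^\theta\langle x\rangle$ for all $x$.

Let $\chi_1$ be a smooth cutoff equal to $1$ on $I_{3\eta}$ and to $0$ off $I_{4\eta}$. Let $p_0$ be a smooth compactly supported density vanishing on $I_{4\eta}$. Then $\tilde p=\chi_1p+(1-\int\chi_1p)p_0$ is a probability density, bounded uniformly in $N$. By (A.1),

$$D_NL_N*\tilde p=\chi_1D_Nu+O(h)=O(h^\theta)$$

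uniformly on $\mathbb R$. Also by (A.1), the $C^r(I_{2\eta})$ norm of $L_N*\tilde p-u=L_N*(\tilde p-p)$ decays faster than any power of $N$.

**Placing the points.** Divide the line into $N-n_0$ consecutive intervals of equal $\tilde p$-mass. Draw $Y_{n_0+1},\dots,Y_N$ independently, one from $\tilde p$ conditioned on each interval. By Lemma 2.2(3), the hypotheses of Theorem 2.3 hold for a fixed $\lambda_0$ with probability tending to one. They thus hold on a set of continuations of positive Lebesgue measure.

For these continuations, the distribution functions of $\mathbb P_N$ and $\tilde p$ differ by $O(1/N)$ and agree off a fixed compact set. Hence

$$|m_N-L_N*\tilde p|_N^2\le\frac C{N^2}\sup_t\frac{t^2\hat L_N(t)^2}{S_N(t)}\le\frac C{Nh^2}\to0 .$$

So $|\chi(m_N-u)|_N\to0$. Dividing by $\sqrt{m_N}+\sqrt u$ and using (A.2), we obtain $|\chi(\sqrt{m_N}-x_N)|_N\to0$. The Cameron–Martin formula then gives $\gamma_N(A-\sqrt{m_N})\to1$.

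By (A.4), the density of $Q_N$ with respect to $\gamma_N(\cdot-\sqrt{m_N})$ is at most $1/\eta$. Hence $Q_N(A)\to1$, uniformly over these continuations. For large $N$, Theorem 2.3 gives $\Pr(\sqrt f|_I\in A\mid\mathcal G_N)>\frac12$ on all of them. Under predictive resampling, $(Y_{n_0+1},\dots,Y_N)$ has a strictly positive Lebesgue density, so $\Pr(\sqrt f|_I\in A)>0$. ∎

### A.4 Proof of Theorem 2.5

Now $0<\nu\le\frac12$. We write $\|\cdot\|_{L^q}$ for moment norms of random variables.

**Lemma A.2.** *For each $q\ge2$, uniformly in $n,x,y$, we have $\|f_n(x)\|_{L^q}\le C$ and $\|f_n(x)-f_n(y)\|_{L^q}\le C|x-y|^\nu$. The same bounds hold for $m_n$.*

*Proof.* Take $g=K_n$ or $g=L_n$ in (2.1), so that $|\hat g_j|\le Cj/(j+|t|^{2s})$. Then $\sup_jj^{-1}\|g_j\|_\infty$ and $\sum_jj^{-2}\|g_j\|_2^2$ are bounded. Burkholder's (1973) inequality bounds the $L^q$ norm of a martingale by those of its largest increment and of the root of its predictable variation. So the finite quantity $F=\sup_{j\le n,\,x}\|f_j(x)\|_{L^q}$ satisfies $F\le C+C\sqrt F$, which gives the first bound.

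For differences, $\hat g_j$ gains a factor $O(\min(1,|x-y||t|))$. The two quantities above become $O(|x-y|^\nu)$ and $O(|x-y|^{2\nu})$, which gives the second bound. ∎

The martingales $m_n(x)$ thus converge in every $L^q$. By Kolmogorov's criterion, the limit has a version that is locally Hölder of every order below $\nu$. It is a version of $f$, since $m_n-f_n\to0$ in the sense of distributions.

Fix a smooth nonzero $w\ge0$ supported in the interior of $I$. Let $\psi$ be real and even with $\hat\psi\in C_c^\infty(\mathbb R\setminus\{0\})$. Put $\psi_\varepsilon=\varepsilon^{-1}\psi(\cdot/\varepsilon)$ and

$$T_\varepsilon(g)=\varepsilon^{-4\nu}\int w\,(\psi_\varepsilon*g)^3 .$$

For nonzero $t_1,t_2,t_3$ with sum zero, and $p=1,2,3$, define

$$k_p(z)=e^{-c^2z^{2a}t_p^2/2},\qquad\ell_p(z)=e^{-s\operatorname{Ein}(c^2z^{2a}t_p^2/2)},\qquad\Phi_p(z)=\int_z^\infty\ell_p^2 ,$$

so that $\Phi_p(0)=4\sigma^2|t_p|^{-2s}$. With sums over the three cyclic permutations, put

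$$B=\int_0^\infty\Big(z\ell_1\ell_2\ell_3+\sum_{\rm cyc}\frac{k_1\ell_2\ell_3\Phi_1}{\ell_1}\Big)dz,\qquad B^*=\frac12\sum_{\rm cyc}\Phi_1(0)\Phi_2(0).$$

Let $\kappa=(2\pi)^{-2}\iint\hat\psi(t_1)\hat\psi(t_2)\hat\psi(t_3)B\,dt_1dt_2$, and define $\kappa^*$ from $B^*$ in the same way.

**Lemma A.3.** *Let $X$ be Matérn with parameters $(\nu,\sigma^2)$. As $\varepsilon\to0$, $T_\varepsilon(f)\to\kappa\int wf$ and $T_\varepsilon(X^2)\to\kappa^*\int wX^2$, weakly in $L^2$.*

*Proof.* **Boundedness of $T_\varepsilon(f)$.** Put $M=\varepsilon^{-2s}$, $b_j=1/(j+M)$, $G_j=\psi_\varepsilon*L_j$ and $\xi_j=\psi_\varepsilon*m_j$. Lemmas 2.1 and A.2 give

$$|G_j(x)|+\varepsilon|G_j'(x)|\le Cjb_j\,\varepsilon^{-1}\langle x/\varepsilon\rangle^{-2},\qquad\|\xi_j(x)\|_{L^q}\le C\varepsilon^\nu .$$

The increment $d_j=\xi_j-\xi_{j-1}=j^{-1}\{G_j(\cdot-Y_j)-G_j*f_{j-1}\}$ satisfies

$$\|d_j\|_\infty\le C\varepsilon^{2\nu},\qquad\|d_j\|_1\le Cb_j,\qquad\|\mathrm E(|d_j(x)|\mid\mathcal G_{j-1})\|_{L^q}\le Cb_j .$$

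Let $\Theta_j=\int w(\xi_j^3-\xi_{j-1}^3)$. For fixed $N$ we have $\xi_N=O(\varepsilon^{2\nu})$, so $T_\varepsilon(f)=\varepsilon^{-4\nu}\sum_{j>N}\Theta_j+o(1)$. By Cauchy–Schwarz, $\Theta_j^2\le Cb_j\int w(\xi_{j-1}^4+\varepsilon^{8\nu})|d_j|$. Since $\nu\le\frac12$, this gives

$$\sum_j\mathrm E\Theta_j^2\le C\varepsilon^{4\nu}\sum_jb_j^2\le C\varepsilon^{6\nu+1}\le C\varepsilon^{8\nu},$$

which bounds the martingale part of $\sum\Theta_j$. The compensator has terms

$$\mathrm E(\Theta_j\mid\mathcal G_{j-1})=\frac3{j^2}\int w\,\xi_{j-1}\,(G_j^2*f_{j-1})+\frac1{j^3}\int w\,(G_j^3*f_{j-1})+\rho_j.\tag{A.10}$$

Here $\rho_j$ comes from the centring in $d_j$, and $\|\rho_j\|_{L^2}\le Cb_j^2\varepsilon^\nu$. These bounds sum to $o(\varepsilon^{4\nu})$.

The second term of (A.10) has $L^2$ norm at most $Cb_j^3\varepsilon^{-2}$. For the first, write $\psi=\Psi'$ with $\Psi$ a Schwartz function of integral zero. Then $\xi_{j-1}=\varepsilon(\Psi_\varepsilon*m_{j-1})'$. Integrating by parts and applying Lemma A.2 to the kernels $\Psi_\varepsilon$ and $(G_j^2)'$, both of integral zero, gives the bound $Cb_j^2\varepsilon^{2\nu-1}$. Both bounds sum to $O(\varepsilon^{4\nu})$, so $T_\varepsilon(f)$ is bounded in $L^2$.

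**The limit of $T_\varepsilon(f)$.** Write $\mathrm E_N=\mathrm E(\cdot\mid\mathcal G_N)$. Since $\mathrm E_Nf=m_N$, it now suffices to show that $\mathrm E_NT_\varepsilon(f)\to\kappa\int wm_N$ for each fixed $N$. Let $R_{ij}=G_j^2*K_{j-1}*L_{i,j-1}$. By (2.1) and orthogonality of martingale differences,

$$\mathrm E_N\{\xi_{j-1}(G_j^2*f_{j-1})\}=\xi_N\,(G_j^2*\mathrm E_Nf_{j-1})+\sum_{N<i<j}\frac{(G_iR_{ij})*\mathrm E_Nf_{i-1}-\mathrm E_N\{(G_i*f_{i-1})(R_{ij}*f_{i-1})\}}{i^2}.$$

Multiply by $w/j^2$, integrate, and sum over $j$. Since $\|\xi_N\|_1\le C/M$ and $\|R_{ij}\|_1\le Cj^2b_j^2/\varepsilon$, the first and last terms contribute $O(\varepsilon^{4\nu+1}\log M)$.

For the middle term, Fourier inversion gives $\|R_{ij}\|_\infty\le Cj^2b_j^2/(\varepsilon h_i)$. Hence

$$\frac{|G_iR_{ij}|(x)}{i^2j^2}\le C\,\frac{(i/M)^ab_ib_j^2}{i\,\varepsilon^2}\cdot\varepsilon^{-1}\langle x/\varepsilon\rangle^{-2}.$$

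The coefficients sum to $O(\varepsilon^{4\nu})$. Indices with $i/M$ or $j/M$ outside $[\delta,1/\delta]$ contribute a fraction that vanishes as $\delta\to0$, uniformly in $\varepsilon$. The same is true of the bounds $b_j^3\varepsilon^{-2}$ for the second term of (A.10).

By dominated convergence of Fourier transforms, $\mathrm E_Nf_i\to m_N$ uniformly. Therefore

$$\mathrm E_NT_\varepsilon(f)=\varepsilon^{-4\nu}\Big(\sum_{i<j}\frac3{i^2j^2}\int G_iR_{ij}+\sum_j\frac1{j^3}\int G_j^3\Big)\int wm_N+o(1).$$

Parseval's identity gives

$$\int G_iR_{ij}=\frac1{(2\pi)^2}\iint\prod_p\hat\psi(\varepsilon t_p)\;\hat L_i(t_1)^2\frac{\hat K_{j-1}(t_1)}{\hat L_{j-1}(t_1)}\hat L_j(t_2)\hat L_j(t_3)\,dt_1dt_2,$$

and similarly for $\int G_j^3$. Rescale the frequencies by $\varepsilon$ and use Lemma 2.1(1). Since $\varepsilon^{-2}M^{-2}=\varepsilon^{4\nu}$, the sums become Riemann sums in $z=M/j$ and $z'=M/i>z$. After symmetrisation, their limit is $\kappa$.

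**The Gaussian case.** Choose $\delta>0$ with $\hat\psi=0$ on $[-3\delta,3\delta]$. Split $X=X_-+X_+$ into its independent parts with frequencies below and above $\delta/\varepsilon$. Then $\xi=\psi_\varepsilon*X^2=\zeta_1+\zeta_2$, where

$$\zeta_1=2\psi_\varepsilon*(X_-X_+),\qquad\zeta_2=\psi_\varepsilon*X_+^2 .$$

These have pointwise $L^q$ norms $O(\varepsilon^\nu)$ and $O(\varepsilon^{2\nu})$ respectively.

The $L^2(\mathbb R)$ gradient of $T_\varepsilon(X^2)$ in $X_+$ is $6\varepsilon^{-4\nu}X\,\psi_\varepsilon*(w\xi^2)$, and its expected squared norm is $O(\varepsilon^{-4\nu})$. The spectral density of $X_+$ is $O(\varepsilon^{2\nu+1})$. By the Gaussian Poincaré inequality,

$$\mathrm E\operatorname{Var}\{T_\varepsilon(X^2)\mid X_-\}\le C\varepsilon^{1-2\nu}\le C.$$

The $\sigma$-algebras $\sigma(X_-)$ increase to $\sigma(X)$ as $\varepsilon\downarrow0$. So $T_\varepsilon(X^2)-\mathrm E\{T_\varepsilon(X^2)\mid X_-\}\to0$ weakly.

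By the symmetry of $X_+$, we have $\mathrm E(\xi^3\mid X_-)=3\mathrm E(\zeta_1^2\zeta_2\mid X_-)+\mathrm E\zeta_2^3$. Also $\zeta_1=2X_-(\psi_\varepsilon*X_+)+O(\varepsilon^{2\nu})$ in $L^q$. Wick's formula now gives, in $L^2$ and uniformly in $x$,

$$\varepsilon^{-4\nu}\mathrm E\{\xi(x)^3\mid X_-\}\to\frac{24\sigma^4X(x)^2}{(2\pi)^2}\iint\frac{\prod_p\hat\psi(t_p)}{|t_1t_2|^{2s}}\,dt_1dt_2=\kappa^*X(x)^2.\qquad∎$$

**Lemma A.4.** *The function $\psi$ can be chosen so that $\kappa\ne\kappa^*$.*

*Proof.* Both $B$ and $B^*$ are continuous symmetric functions of $(|t_1|,|t_2|,|t_3|)$. By polarisation, it suffices to show that they differ somewhere. Changing $c$ multiplies both by the same factor, so take $c^2=2$.

Since $z\ell_p'=-(1-k_p)\ell_p$, integrating the derivatives of $z\ell_2\ell_3\Phi_1/\ell_1$ and of $z\ell_2\ell_3$ over $(0,\infty)$ gives

$$B=\int\Big\{(k_2+k_3)\frac{\ell_2\ell_3}{\ell_1}\Phi_1+\frac{\ell_1\ell_3}{\ell_2}k_2\Phi_2+\frac{\ell_1\ell_2}{\ell_3}k_3\Phi_3\Big\}dz,\qquad\int(k_2+k_3)\ell_2\ell_3=\int\ell_2\ell_3 .$$

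Let $k,\ell,\Phi$ denote these functions at frequency $1$, and put $\mu_j=\int k^j\ell^2$. Take $(t_1,t_2,t_3)=(t,\,1-t/2,\,-1-t/2)$ with $t>0$ small. Substituting $\Phi_1=\mu_0t^{-2s}-\int_0^z\ell_1^2$, we find

$$B-B^*=\mu_0t^{-2s}F_1(t)+F_2(t),\qquad F_1(t)=\int(k_2+k_3)\ell_2\ell_3\Big(\frac1{\ell_1}-1\Big)-\frac12\int(\ell_2-\ell_3)^2 .$$

The function $F_2$ consists of $-\frac12\Phi_2(0)\Phi_3(0)$ and of integrals containing a rapidly decaying factor $k_2$ or $k_3$. It is therefore differentiable at zero, and

$$F_2(0)=2\int k\Phi-2\int zk\ell^2-\tfrac12\mu_0^2 .$$

Integrating the derivatives of $z\ell^2$ and $zk\ell^2$ gives

$$\mu_0=2\mu_1,\qquad\int z^{1/s}k\ell^2=s(2\mu_2-\mu_1).$$

As $t\to0$, $(1/\ell_1-1)/t^2\to sz^{1/s}$ and $(\ell_2-\ell_3)/t\to2s(1-k)\ell$. By dominated convergence,

$$F_1(t)/t^2\to2s^2(2\mu_2-\mu_1)-2s^2\mu_2=2s^2(\mu_2-\mu_1)<0 .$$

If $a>1/2$, the first term of $B-B^*$ has exact order $t^{2-2s}$, with $0<2-2s<1$. The differentiable function $F_2$ cannot cancel it.

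If $a=1/2$, then $s=1$ and $k=e^{-z}$. With $\gamma_E$ denoting Euler's constant,

$$2\int k\Phi=2\int(1-k)\ell^2=\mu_0,\qquad2\int zk\ell^2=\lim_{z\to\infty}(z\ell)^2=e^{-2\gamma_E}.$$

Thus $2(\mu_2-\mu_1)=(e^{-2\gamma_E}-\mu_0)/2$, and

$$\lim_{t\to0}(B-B^*)=\mu_0(1-\mu_0)-e^{-2\gamma_E}(1-\mu_0/2).$$

Here $\mu_0=\int_0^\infty e^{-2\operatorname{Ein}(z)}dz=0.74759\ldots$ is Rényi's parking constant (Finch, 2003, Section 5.3), and $e^{-2\gamma_E}=0.31523\ldots$. The first product is below $0.189$ and the second is above $0.197$, so the limit is nonzero. ∎

*Proof of Theorem 2.5.* Let $X$ be Matérn with parameters $(\nu',\sigma'^2)$. Let $P$ and $P'$ be the laws of $f|_I$ and $X^2|_I$, and let $P\wedge P'$ be their common part. We must show that $P\wedge P'=0$.

Suppose first that $(\nu',\sigma')=(\nu,\sigma)$. Replacing $g$ by $g1_I$ changes $T_\varepsilon(g)$ by $o(1)$ in $L^2$ in both models, since $\psi$ decays rapidly. So the limits of Lemma A.3 hold under $P$ and $P'$. The measure $P\wedge P'$ has bounded density with respect to each, so both limits hold under it. Hence $(\kappa-\kappa^*)\int wg=0$ for $P\wedge P'$-almost every $g$. As $\int wX^2>0$ a.s., Lemma A.4 gives $P\wedge P'=0$.

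For other parameters with $\nu'\ge\nu$, use $\varepsilon^{-2\nu}\int w(\psi_\varepsilon*g)^2$ instead. It is bounded in $L^2$ in both models by the pointwise moment bounds. Put $c_\psi=(2/\pi)\int\hat\psi^2|t|^{-2s}dt$. Summing $\mathrm E_Nd_j^2$ as above gives the weak limit $c_\psi\sigma^2\int wf$. In the Gaussian model the limit is $c_\psi\sigma'^2\int wX^2$ if $\nu'=\nu$, and zero if $\nu'>\nu$. The same argument then applies.

Finally, if $\nu'<\nu$, choose $\beta\in(\nu',\nu)$. Almost surely $f|_I$ is Hölder of order $\beta$, whereas $X^2|_I$ is not. ∎
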